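# Stability and sharp horizon bounds in transient average constrained economic MPC without terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study economic model predictive control without terminal constraints for systems with compact constraints whose outputs are also constrained on average over a moving window. For long horizons $N$, strict dissipativity and local controllability are shown to give recursive feasibility and practical asymptotic stability on every sublevel set of an infinite-horizon value function. This removes three of the six assumptions in the stability theorem of Rosenfelder, Köhler and Allgöwer. For Lipschitz data with quadratic dissipation and a linear controllability gain, the average performance loss is $O(1/N)$. Suppose in addition that the data are smooth, the steady-state is interior to the point-wise constraints, and the active outputs satisfy a rank condition and a minimum-phase condition. Then the closed loop converges exponentially to a neighborhood of radius $O(1/N)$. Examples show that both orders are optimal and that the exponential estimate can fail without the minimum-phase condition.

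## 1. Introduction

**Motivation:** Economic model predictive control (EMPC) optimizes an operating cost over a receding horizon (Angeli et al., 2012; Faulwasser et al., 2018). Many operating limits, such as those on heat load or feed consumption, concern the average over the last $T$ steps. These transient average constraints matter most when they are active at the optimal steady-state. For a controller without terminal constraints, two questions then arise: is the closed loop stable, and how long must the horizon be for a given accuracy?

**Related work:** For point-wise constraints, performance and practical stability without terminal conditions are due to Grüne (2013) and Grüne and Stieler (2014). Regular problems of that kind have exponential turnpikes (Damm et al., 2014; Pal et al., 2026). Trélat (2020) found open-loop turnpike errors inversely proportional to the horizon in a class of continuous-time problems.

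Müller et al. (2014) introduced transient average constraints and treated them with terminal conditions. The closest work, and to our knowledge the only stability result without terminal conditions, is Theorem 4 of Rosenfelder, Köhler and Allgöwer (2020), cited as [RKA]. Besides continuity, dissipativity and local controllability, it requires global asymptotic controllability, a bound on the outputs along the solutions of an auxiliary problem, and a small-gain condition on that bound. Remark 2 shows that these requirements exclude smooth problems with an interior steady-state and a binding average constraint.

**Contribution:** We analyze the same controller and prove the following.

1. The three additional assumptions can be dropped. Under Assumptions 1–3 (continuity and compactness, dissipativity, local controllability), the closed loop is practically asymptotically stable on sublevel sets. These sets cover the whole state space in the setting of [RKA] (Theorem 3).
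2. Under the growth conditions of Assumption 4, the average performance loss is $O(1/N)$ (Theorem 2).
3. If the smoothness, rank and minimum-phase conditions of Assumption 5 also hold, the distance to the steady-state decays exponentially up to an error $O(1/N)$ (Theorem 4).
4. The radius $1/N$ is attained for every $T\ge2$, and the loss $1/N$ is attained for $T=2$ and even $N$ (Proposition 1).

The first result rests on a storage function that absorbs the multiplier of the average constraint. It also contains the weighted memory term of [RKA, Lem. 4]. From there we use known ideas: an infinite-horizon Lyapunov function (cf. Grüne and Pirkelmann, 2020) and invariant sublevel sets (Boccia et al., 2014), whose use was suggested in [RKA]. The third result needs a different argument, based on clipping cumulative outputs and on moving whole periods to the middle of the horizon.

**Outline:** Section 2 states the problem. Sections 3 and 4 derive turnpike estimates and local cost bounds. Sections 5 and 6 treat performance and stability. Section 7 contains the examples, and Section 8 concludes.

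**Notation:** Norms are Euclidean unless indicated. Inequalities, minima and maxima of vectors are componentwise, and $k_+:=\max\{k,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The letter $C$ denotes positive constants that may change between occurrences. They depend only on the problem data, including $T$, and on the level $R$ introduced below.

## 2. Preliminaries and problem setup

**Problem setup:** Let $T\ge2$ and $z=(x,u)\in\mathbb R^n\times\mathbb R^m$. We consider
$$x_{k+1}=f(z_k),\qquad z_k\in\mathbb Z,\qquad \sum_{j=k-T+1}^{k}h(z_j)\le0,$$
with output $h:\mathbb Z\to\mathbb R^p$ and stage cost $\ell:\mathbb Z\to\mathbb R$.

**Assumption 1.** The sets $\mathbb X$ and $\mathbb Z\subseteq\mathbb X\times\mathbb R^m$ are compact, $f:\mathbb Z\to\mathbb X$ and $\ell$ are continuous, and $h$ is Lipschitz with constant $L_h\ge1$.

As in [RKA], the past outputs are stored in $H=[H_1,\dots,H_{T-1}]$. The set $\mathbb H$ consists of all $H$ whose columns lie in the smallest box containing $h(\mathbb Z)$. The extended state $\chi=(x,H)\in\mathbb X\times\mathbb H$ has the successor $\chi^+=(f(z),H^+)$, where $H^+=[H_2,\dots,H_{T-1},h(z)]$. A pair $(\chi,u)$ is *admissible* if $z\in\mathbb Z$ and the *slack*
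$$s:=-h(z)-\sum_{i=1}^{T-1}H_i$$
is nonnegative. A *trajectory* of length $K$ is a solution $\chi_0,u_0,\dots,\chi_K$ whose pairs are all admissible. The MPC problem is
$$\min\Big\{\sum_{k<N}\ell(z_k)\ :\ \text{trajectories of length } N \text{ with }\chi_0=\chi\Big\}.\tag{1}$$
By compactness, it has a minimizer whenever it is feasible. A star marks an arbitrary minimizer, and the controller applies $u_0^*$. Uniqueness is not required. Throughout, $M:=\lfloor N/5\rfloor$.

**Definitions:** We shift the optimal steady-state to $z=0$ and its cost to zero. Thus $f(0)=0$, $\ell(0)=0$ and $h_s:=h(0)\le0$. Put
$$\chi_s:=(0,[h_s,\dots,h_s]),\qquad |\chi|:=\|\chi-\chi_s\|,\qquad r:=(|\chi|^2+\|u\|^2)^{1/2}.$$
Each output is stored for $T-1$ steps, so every trajectory satisfies
$$\sum_{k<K}r_k^2\le C\Big(|\chi_0|^2+\sum_{k<K}\|z_k\|^2\Big).\tag{2}$$

**Assumption 2.** There are a continuous $\lambda:\mathbb X\to\mathbb R$, a vector $\bar\lambda\ge0$ and $\rho\in\mathcal K_\infty$ such that, on $\mathbb Z$,
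$$q(z):=\ell(z)+\bar\lambda^\top h(z)+\lambda(x)-\lambda(f(z))\ge\rho(\|z\|).$$

Evaluating at $z=0$ gives $\bar\lambda^\top h_s=0$ and $q(0)=0$.

**Assumption 3.** There are $d\in\mathbb N$, $\delta_c>0$ and $\gamma\in\mathcal K_\infty$ with the following property. Let a reference trajectory of length $d$ satisfy $\bar r_k\le\delta_c$ for $k<d$, and let $|\chi|\le\delta_c$. Then some trajectory from $\chi$ satisfies $\chi_d=\bar\chi_d$ and $\|z_k-\bar z_k\|\le\gamma(\|\chi-\bar\chi_0\|)$ for $k<d$.

We call this trajectory a *bridge*. The next assumption is needed only for the rates.

**Assumption 4.** The maps $f,\ell,\lambda$ are Lipschitz, $\rho(r)=ar^2$ with $a>0$, and $\gamma$ is linear.

## 3. Turnpike properties

We first turn Assumption 2 into ordinary strict dissipativity of the extended system. With $\phi(y):=\rho(\|y-h_s\|/L_h)$, define
$$\Omega(H):=\frac1{2T}\sum_{i=1}^{T-1}i\,\phi(H_i),\qquad 
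\Lambda(\chi):=\lambda(x)-\frac1T\sum_{i=1}^{T-1}i\,\bar\lambda^\top H_i+\Omega(H),$$
and let $L(\chi,u):=\ell(z)+\Lambda(\chi)-\Lambda(\chi^+)$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and put $\hat\rho(r):=\frac1{2T}\rho\big(r/(L_h\sqrt T)\big)$. Every admissible pair satisfies*
$$L(\chi,u)-\tfrac1T\bar\lambda^\top s=q(z)+\Omega(H)-\Omega(H^+)\ge\hat\rho(r).\tag{3}$$
*In particular, $L\ge\hat\rho(r)$.*

*Proof.* For any function $\psi$ of one column,
$$\sum_i i\,\psi(H_i)-\sum_i i\,\psi(H_i^+)=\sum_i\psi(H_i)-(T-1)\psi(h(z)).$$
For $\psi(y)=\bar\lambda^\top y$, the right side is $-\bar\lambda^\top(s+Th(z))$. This gives the identity in (3). For $\psi=\phi$, we use $\phi(h(z))\le\rho(\|z\|)$ and obtain
$$q(z)+\Omega(H)-\Omega(H^+)\ge\tfrac12\rho(\|z\|)+\tfrac1{2T}\sum_i\phi(H_i).$$
One of the $T$ vectors $z,H_1-h_s,\dots,H_{T-1}-h_s$ has norm at least $r/\sqrt T$, which proves the inequality. ∎

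The function $L$ is continuous and vanishes at $(\chi_s,0)$. Hence there is $\gamma_b\in\mathcal K_\infty$ such that a bridge has cost $\sum_{k<d}L_k\le\gamma_b(\epsilon)$ whenever $|\chi|,\bar r_k\le\epsilon\le\delta_c$. Under Assumption 4, $\hat\rho$ is quadratic and $\gamma_b$ can be taken linear.

Let $V(\chi)$ be the infimum of $\sum_{k\ge0}L_k$ over infinite trajectories from $\chi$, and let $\mathcal S_R:=\{\chi:V(\chi)\le R\}$. A finite infimum is attained, since the trajectories form a compact set in the product topology and the sum is lower semicontinuous. Bridging to the steady-state gives $V(\chi)\le\gamma_b(|\chi|)$ for $|\chi|\le\delta_c$. Therefore
$$\hat\rho(|\chi|)\le V(\chi)\le\alpha_2(|\chi|)\ \text{ on }\mathcal S_R,\qquad \alpha_2(r):=\gamma_b(r)+Rr/\delta_c.\tag{4}$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $R>0$. There is a sequence $\sigma_N\to0$ such that, for all large $N$, all $\chi\in\mathcal S_R$ and every minimizer of (1), some $j$ with $M\le j\le4M-d$ satisfies*
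$$|\chi_j^*|\le\sigma_N,\qquad \sum_{k<j}L_k^*\le V(\chi)+\gamma_b(\sigma_N).\tag{5}$$
*If Assumption 4 also holds, one can take $\sigma_N=C/N$, and*
$$\sum_{k=M}^{4M-1}L_k^*\le C/N.\tag{6}$$

*Proof. Part I: A common block.* Let primes mark a minimizer for $V(\chi)$. Its first $N$ steps are feasible in (1). Hence both $\sum_{k<N}L_k'$ and $\sum_{k<N}L_k^*$ are at most $R':=R+2\max|\Lambda|$.

Let $B$ be a uniform bound on $\sum_{k=M}^{4M-1}(L_k^*+L_k')$, for instance $B=2R'$. This index range contains $\lfloor3M/d\rfloor$ disjoint blocks of length $d$. On one of them, starting at some $j$,
$$r_k^*,\,r_k'\le\sigma_N:=\hat\rho^{-1}\big(B/\lfloor3M/d\rfloor\big).$$
For large $N$ we have $\sigma_N\le\delta_c$. We can then follow the primed trajectory up to time $j$ and bridge to $\chi^*_{j+d}$. Between fixed endpoints, $\sum L_k$ and $\sum\ell(z_k)$ differ by a constant. Optimality and $L\ge0$ now give (5).

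*Part II: The rate.* We use nested intervals, a standard device in turnpike theory (cf. Esteve-Yagüe et al., 2020). For either of the two trajectories, put $E_i:=\sum_{id\le k<N-id}L_k\le R'$. We claim that
$$E_i^2\le C(E_i-E_{i+1}).$$
This is clear if $2(i+1)d>N$, because then $E_{i+1}=0$. Otherwise, $r_k\le\epsilon:=C\sqrt{E_i-E_{i+1}}$ on the first and last $d$ steps of the range defining $E_i$.

If $\epsilon>\delta_c$, the claim follows from $E_i\le R'$. If $\epsilon\le\delta_c$, we bridge from $\chi_{id}$ to $\chi_s$, rest there, and bridge to $\chi_{N-id}$. Both trajectories are optimal between their own endpoints, so $E_i\le2\gamma_b(\epsilon)$. This proves the claim.

It follows that $1/E_{i+1}-1/E_i\ge1/C$ as long as $E_{i+1}>0$. Thus $E_i\le C/i$. The choice $i=\lfloor M/d\rfloor$ proves (6) and allows $B=C/N$ in Part I. This gives $\sigma_N\le C/N$. ∎

## 4. Local bounds on the value function

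Since $L$ charges slack linearly, the two bounds in (4) have different orders. In this section we construct a second value function of quadratic order, which is used only for Theorem 4.

Let $g$ collect the components of $h$ that vanish at $z=0$, and let $\nu$ collect the corresponding entries of $\bar\lambda$. Then $\bar\lambda^\top h=\nu^\top g$. Entries of $\nu$ may be zero.

**Assumption 5.** The origin is interior to $\mathbb Z$, and $f,\ell,h,\lambda$ are $C^2$ near it. At the origin, the Jacobian $g_u$ has full row rank, and there is a matrix $F$ such that $g_x+g_uF=0$ and $f_x+f_uF$ is Schur stable.

The last requirement is the minimum-phase condition: the linearization can be stabilized while the active outputs stay at zero.

Assumptions 1–5 hold throughout this section. A trajectory is *small* if all $|\chi_k|$ and $\|u_k\|$ lie below a sufficiently small threshold that depends only on the data. Near the steady-state, the constraint $z\in\mathbb Z$ and the constraints on the inactive outputs hold automatically.

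Since $\nabla q(0)=0$ and $q\ge a\|z\|^2$, we have for small $z,\bar z$ and all $\eta\in(0,1]$
$$q(z)\le q(\bar z)+C\|\bar z\|\|z-\bar z\|+C\|z-\bar z\|^2\le(1+\eta)q(\bar z)+\frac C\eta\|z-\bar z\|^2.\tag{7}$$

**Lemma 2.** *There is $\theta\in(0,1)$ with the following property. Let $x_0$ and arbitrary sequences $\bar z_k$, $y_k$ be bounded by a sufficiently small constant. Then there is a solution of $x_{k+1}=f(z_k)$ from $x_0$ with $g(z_k)=y_k$ and*
$$\|z_k-\bar z_k\|\le C\sum_{j=0}^k\theta^{k-j}w_j,\qquad w_j:=\|y_j-g(\bar z_j)\|+\|\bar x_j-f(\bar z_{j-1})\|,$$
*where $f(\bar z_{-1}):=x_0$.*

*Proof.* Let $g_u^\dagger$ be a right inverse of $g_u$. By the implicit function theorem, the equation
$$g(\bar x+\xi,\ \bar u+F\xi+g_u^\dagger v)=g(\bar z)+\Delta$$
has a local $C^1$ solution $v(\bar z,\xi,\Delta)$ with $v(\bar z,0,0)=0$ and $\partial_\xi v(0)=0$. The map
$$\Gamma(\bar z,\xi,\Delta):=f(\bar x+\xi,\ \bar u+F\xi+g_u^\dagger v)-f(\bar z)$$
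vanishes for $(\xi,\Delta)=0$ and has $\partial_\xi\Gamma(0)=f_x+f_uF$. In a suitable norm, it therefore satisfies $\|\Gamma\|_*\le\theta\|\xi\|_*+C\|\Delta\|$ near the origin, with $\theta<1$.

Apply this input with $\xi_k=x_k-\bar x_k$ and $\Delta_k=y_k-g(\bar z_k)$. Then $\|\xi_0\|\le w_0$ and
$$\|\xi_{k+1}\|_*\le\theta\|\xi_k\|_*+C(w_k+w_{k+1}),\qquad \|u_k-\bar u_k\|\le C(\|\xi_k\|+w_k).$$
The $w_k$ are uniformly small. By induction, $\xi_k$ stays in the required neighborhood and the stated bound holds. ∎

**Cumulative outputs.** For a trajectory of length $K$, define $S_k$ for $1-T\le k\le K$ by $S_0=0$ and $S_{k+1}-S_k=g(z_k)$. The increments for $k<0$ are read from the initial $H$. The active average constraints become
$$S_k\le S_{k-T}\qquad(k\ge1),\tag{8}$$
and $S_{k-T}-S_k$ is the active part of the slack $s_{k-1}$.

Let $S^{[K]}$ be the $T$-periodic sequence that agrees with $S$ for $K-T<k\le K$. Then
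$$S_k^{[K]}\le S_k\quad(1-T\le k\le K),\qquad \|S_k^{[K]}-S_K\|\le C|\chi_K|\quad\text{for all }k.\tag{9}$$
Define
$$e_K:=\min_k\big(S_k^{[0]}-S_k^{[K]}\big),\qquad G_K:=\sum_{k<K}q(z_k)+\nu^\top e_K.$$
In each component, $e_K\ge0$ is the least total slack among the $T$ residue classes of time. Hence $G_0=0$, $G_K$ is nondecreasing in $K$, and deleting the first step of a trajectory lowers $G$ by at least $q(z_0)$.

Let $Q(\chi)$ be the infimum of $\lim_K G_K$ over infinite trajectories from $\chi$. Like $V$, it is attained when finite. The next lemma changes the final output pattern of a trajectory while preserving $e_K$.

**Lemma 3.** *Consider a trajectory of length $K\ge0$ and a $T$-periodic sequence $\Pi$ with $|\chi_K|\le\epsilon$ and $\|\Pi_k\|\le\epsilon$. Let $\Sigma$ be the translate of $\Pi$ by a constant vector for which $\min_k(S_k^{[0]}-\Sigma_k)=e_K$. Put*
$$\hat S_k:=\max\{S_k,\Sigma_k\}\ \ (k\le K),\qquad \hat S_k:=\Sigma_k\ \ (k>K).$$
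*Then $\hat S_k=S_k$ for $k\le0$, and $\hat S$ satisfies (8). The increments $y_k:=\hat S_{k+1}-\hat S_k$ satisfy $\|y_k-g(z_k)\|\le C\epsilon$ for $0\le k<K$ and $\|y_k\|\le C\epsilon$ for $k\ge K$.*

*Proof.* Since $e_K\ge0$, we have $\Sigma\le S^{[0]}$, so the past is unchanged. Taking the maximum with a periodic sequence preserves (8). For $k>K$, we have $\hat S_k=\Sigma_{k-T}\le\hat S_{k-T}$.

The translation vector is $\min_k(S_k^{[0]}-\Pi_k)-\min_k(S_k^{[0]}-S_k^{[K]})$. By (9), it is within $C\epsilon$ of $S_K$. So every $\Sigma_k$ is within $C\epsilon$ of both $S_K$ and $S_k^{[K]}$. Since $S_k^{[K]}\le S_k$, we get $\|\hat S_k-S_k\|\le C\epsilon$ for $k\le K$. The bounds on $y_k$ follow. ∎

**Lemma 4.** *Every small trajectory of length $K\ge0$ from $\chi$ satisfies, for all $\eta\in(0,1]$,*
$$Q(\chi)\le(1+\eta)G_K+\frac C\eta(K+1)|\chi_K|^2.$$
*In particular, $Q(\chi)\le C|\chi|^2$ near $\chi_s$.*

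*Proof.* Use Lemma 3 with $\Pi=0$ and $\epsilon=|\chi_K|$. Apply Lemma 2 to the resulting $y_k$, with the given trajectory followed by zeros as reference. Then $w_k\le C\epsilon$ for $k\le K$, and $w_k=0$ afterwards. The tracking error is thus at most $C\epsilon\theta^{(k-K)_+}$, and its squares sum to at most $C(K+1)\epsilon^2$.

The new solution has cumulative outputs $\hat S$. It is therefore admissible, and its value of $e$ equals $e_K$ from time $K+T$ on. Summing (7) gives the claim. The last statement is the case $K=0$. ∎

We now turn to a minimizer of (1). For $\chi$ near $\chi_s$, the bounds (4)–(6) with $R=1$ give
$$\sum_{k<4M}(r_k^*)^2\le C\Big(|\chi|+\frac1N\Big),\qquad \sum_{k=M}^{4M-1}(r_k^*)^2\le\frac CN.\tag{10}$$
So the minimizer is small before time $4M$ if $|\chi|$ is small and $N$ is large. Put
$$P_K:=\sum_{k=K}^{4M-1}\theta^{k-K}(r_k^*)^2\ \ge\ |\chi_K^*|^2.$$

**Lemma 5.** *Let $|\chi|$ be sufficiently small and $N$ sufficiently large. Let primes mark any small trajectory of length $K'\ge0$ from $\chi$. For $K'+T\le K\le M$ and $\eta\in(0,1]$,*
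$$G_K^*\le(1+\eta)G'_{K'}+\frac C\eta(K'+1)\big(|\chi'_{K'}|^2+P_K\big)+\frac{CK}{N^2}.$$

*Proof.* We replace the first $K$ steps of the minimizer by the primed trajectory and spend the time saved in the middle of the horizon.

*Part I: The candidate.* Put $\epsilon^2:=|\chi'_{K'}|^2+P_K$. By (10), $\sum_{k=M}^{2M-1}P_k\le C/N$. So there is $b$ with $M\le b<2M$ and $P_b\le C/N^2$. Let $K_0$ be the least integer $\ge K'+T$ that is congruent to $K$ modulo $T$. Then $K_0<K'+2T$, and $t:=K-K_0$ is a nonnegative multiple of $T$.

Apply Lemma 3 to the primed trajectory with $\Pi=S^{*[K]}-S_K^*$, which is bounded by $C\epsilon$. This gives a sequence $\hat S$, and
$$\Sigma=S^{*[K]}+c,\qquad c=e_K^*-e'_{K'}.$$
Define
$$\tilde S_k:=\begin{cases}\hat S_k,&k\le K_0,\\ S^*_{k+t}+c,&K_0-T<k\le b-t,\\ S_k^{*[b]}+c,&b-t-T<k\le b,\\ S_k^*+c,&b-T<k\le3M+1.\end{cases}$$
Consecutive pieces agree on their $T$ common indices, because $T$ divides $t$ and $K_0-T\ge K'$. Each pair $(k-T,k)$ lies within one piece, so $\tilde S$ satisfies (8).

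Apply Lemma 2 with $y_k=\tilde S_{k+1}-\tilde S_k$ and the reference
$$\bar z_k:=\begin{cases}z_k',&k<K',\\ z^*_{k+t},&K_0\le k<b-t,\\ z_k^*,&b\le k\le3M,\\ 0,&\text{otherwise.}\end{cases}$$
This yields an admissible solution $z_k$ from $\chi$. By Lemma 3 and (9),
$$w_k\le C\epsilon\,\mathbf 1_{k\le K_0}+\frac CN\,\mathbf 1_{b-t\le k\le b},$$
and therefore
$$\|z_k-\bar z_k\|\le C\epsilon\,\theta^{(k-K_0)_+}+\frac CN\,\theta^{(k-b)_+}\mathbf 1_{k\ge b-t}.\tag{11}$$

*Part II: Its cost.* By (11),
$$\sum_{k<K'}\|z_k-\bar z_k\|^2\le CK'\epsilon^2,\qquad \sum_{k\ge K'}\|z_k-\bar z_k\|^2\le C\epsilon^2+\frac{CK}{N^2}.$$
The reference vanishes on the two inserted intervals. Using the Cauchy–Schwarz inequality, we obtain
$$\sum_{k\ge K'}\|\bar z_k\|\|z_k-\bar z_k\|\le C\epsilon\sum_{k=K}^{3M}\theta^{k-K}r_k^*+\frac CN\sum_{k=b}^{3M}\theta^{k-b}r_k^*\le C\epsilon\sqrt{P_K}+\frac CN\sqrt{P_b}.$$
The right side is at most $C\epsilon^2+C/N^2$. Now use the second bound of (7) for $k<K'$ and the first bound for $k\ge K'$:
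$$\sum_{k<3M}q(z_k)\le(1+\eta)\sum_{k<K'}q(z_k')+\sum_{k=K}^{3M-1}q(z_k^*)+\frac C\eta(K'+1)\epsilon^2+\frac{CK}{N^2}.\tag{12}$$

*Part III: Comparison.* By (11), the candidate satisfies $\|\chi_{3M}-\chi^*_{3M}\|\le C\theta^M$. A bridge joins it to $\chi^*_{3M+d}$ and stays within $C\theta^M$ of the minimizer. Between fixed endpoints, $\sum\ell$ and $\sum(q-\nu^\top g)$ differ by a constant. Optimality therefore gives
$$\sum_{k<3M}q(z_k^*)-\nu^\top S^*_{3M}\le\sum_{k<3M}q(z_k)-\nu^\top(S^*_{3M}+c)+C\theta^M.$$
Inserting (12), $c=e_K^*-e'_{K'}$ and $\theta^M\le C/N^2$ proves the lemma. ∎

## 5. Performance guarantees

In the theorems of this and the next section, $\chi_k$ and $z_k$ refer to the closed loop.

**Theorem 2.** *Let Assumptions 1–3 hold and let $R>0$. There is a sequence $\delta_N\to0$ such that, for all large $N$, problem (1) is feasible on $\mathcal S_R$, this set is invariant for the closed loop, and on it*
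$$V(\chi_{k+1})\le V(\chi_k)-L(\chi_k,u_k)+\delta_N.\tag{13}$$
*Consequently, for all $\chi_0\in\mathcal S_R$ and all $K$,*
$$\sum_{k<K}\ell(z_k)\le(V-\Lambda)(\chi_0)-(V-\Lambda)(\chi_K)+K\delta_N,$$
*and the asymptotic average cost exceeds the steady-state cost by at most $\delta_N$. If Assumption 4 also holds, then $\delta_N\le C/N$.*

*Proof.* Feasibility at $\chi\in\mathcal S_R$ follows from $V(\chi)<\infty$. Starting at $\chi_1^*$, follow the minimizer up to the time $j$ of Theorem 1 and then bridge to $\chi_s$. By (5),
$$V(\chi_1^*)\le\sum_{k=1}^{j-1}L_k^*+\gamma_b(\sigma_N)\le V(\chi)-L_0^*+2\gamma_b(\sigma_N).$$
This is (13) with $\delta_N:=2\gamma_b(\sigma_N)$, and the rate follows from Theorem 1.

Put $\alpha:=\hat\rho\circ\alpha_2^{-1}$ and $v_N:=\alpha^{-1}(2\delta_N)+\delta_N$. By (3) and (4), $L_0^*\ge\alpha(V(\chi))$. Distinguishing whether or not $\alpha(V(\chi))\ge2\delta_N$, we obtain
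$$V(\chi_1^*)\le\max\big\{V(\chi)-\tfrac12\alpha(V(\chi)),\ v_N\big\}.\tag{14}$$
So $\mathcal S_R$ is invariant once $v_N\le R$. Summing (13) gives the cost bound. The bound on the average follows because $V-\Lambda$ is bounded on $\mathcal S_R$. ∎

## 6. Stability results

### Practical asymptotic stability

**Theorem 3.** *Let Assumptions 1–3 hold and let $R>0$. There are $\beta\in\mathcal{KL}$, independent of $N$, and $\epsilon_N\to0$ such that, for all large $N$ and all $\chi_0\in\mathcal S_R$,*
$$|\chi_k|\le\max\{\beta(|\chi_0|,k),\ \epsilon_N\}\qquad(k\ge0).\tag{15}$$
*If Assumption 4 also holds, then $\epsilon_N\le CN^{-1/4}$.*

*Proof.* Write $V_k:=V(\chi_k)$ and suppose that $V_k>v_N$. By (14), all earlier values exceed $v_N$, and $V_{i+1}\le V_i-\alpha(V_i)/2$ for $i<k$. Thus $V_k\le V_0$ and $k\,\alpha(V_k)\le2V_0$. With (4), this proves (15) for $\epsilon_N:=\hat\rho^{-1}(v_N)$ and
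$$\beta(r,k):=\hat\rho^{-1}\Big(\min\big\{\alpha_2(r),\ \alpha^{-1}(2\alpha_2(r)/k)\big\}\Big),$$
where the second entry is omitted for $k=0$. Under Assumption 4, $\alpha$ and $\hat\rho$ are quadratic. Then $v_N\le CN^{-1/2}$ and $\epsilon_N\le CN^{-1/4}$. ∎

**Remark 1.** Since $L$ is bounded, any set from which $\{|\chi|\le\delta_c\}$ can be reached in uniformly bounded time lies in some $\mathcal S_R$. So Theorem 3 covers every set on which any admissible controller achieves (15) with a radius at most $\delta_c$.

It also contains the stability assertion of [RKA, Thm. 4]. Their Assumption 3 makes $\mathbb X$ the projection of $\mathbb Z$, hence compact. It also gives uniform reachability, so $\mathcal S_R=\mathbb X\times\mathbb H$ for some $R$. Our Assumptions 1 and 2 are then theirs. Our Assumption 3 follows from the special case $u_1=u_c$ of their Assumption 4, with their $d+T$ as our $d$.

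**Remark 2.** Assumption 5 of [RKA] bounds $-\bar\lambda^\top\sum_{k=0}^{K}h(z_k)$, for $K\ge T-1$ and along certain trajectories from each $\chi$, by a function $\psi(\chi)$. Their Assumption 6 requires $\rho(r)\ge ar^\omega$ and $\psi(\chi)\le C|\chi|^\omega$.

Suppose that $\bar\lambda_i>0$ and that $h_i$ is positive somewhere on $\mathbb Z$. Starting from $\chi_s$, raise the $i$-th entry of $H_{T-1}$ by a small $w>0$. Two adjacent windows give $\sum_{k=0}^{2T-2}h(z_k)\le-H_{T-1}$. Hence $\psi\ge\bar\lambda_iw$, which forces $\omega\le1$. But if $q$ is differentiable at an interior steady-state, then $\nabla q(0)=0$, which forces $\omega>1$. Theorem 3 has no such restriction.

### Practical exponential stability

**Theorem 4.** *Let Assumptions 1–5 hold and let $R>0$. There are $C>0$, $\vartheta\in(0,1)$ and $N_0$ such that, for all $N\ge N_0$ and all $\chi_0\in\mathcal S_R$,*
$$|\chi_k|\le C\vartheta^k|\chi_0|+\frac CN\qquad(k\ge0).\tag{16}$$

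*Proof.* In Parts I and II, $|\chi|\le\epsilon_1$ for a small fixed $\epsilon_1>0$, and $N$ is large.

*Part I: The initial arc of the minimizer.* Apply Lemma 5 with $K'=0$ and $\eta=1$. Together with (2) and $G_K^*\ge a\sum_{k<K}\|z_k^*\|^2$, it gives
$$\sum_{k<K}(r_k^*)^2\le C\big(|\chi|^2+P_K+K/N^2\big)\qquad(T\le K\le M).$$
Put $U_K:=\sum_{k<K}P_k$. Summing $P_k=(r_k^*)^2+\theta P_{k+1}$ yields $(1-\theta)U_K\le\sum_{k<K}(r_k^*)^2+P_K$. Since $P_K=U_{K+1}-U_K$, there is a constant $C_1$ with
$$U_K\le C_1\big(|\chi|^2+K/N^2+U_{K+1}-U_K\big).$$
Equivalently, $U_K\le\tau(U_{K+1}+|\chi|^2+K/N^2)$, where $\tau:=C_1/(1+C_1)<1$. We iterate this up to the index $M$. By (10), $U_M\le C$, and $\tau^{M/2}\le C/N^2$. Hence
$$U_K\le C\big(|\chi|^2+K/N^2\big)\qquad(T\le K\le M/2).\tag{17}$$

*Part II: Decrease of $Q$.* Let primes mark a minimizer for $Q(\chi)$. By Lemma 4 and (2), $\sum_k(r_k')^2\le C|\chi|^2$. In particular, this trajectory is small.

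Given $\eta\in(0,1]$, choose $\bar K$ with $\sum_{k<\bar K}(k+1)^{-1}\ge\eta^{-2}$. Let $N$ be so large that $\bar K+T\le M/2$. By (17),
$$\sum_{k<\bar K}\big(|\chi_k'|^2+P_{k+T}\big)\le C\big(|\chi|^2+\bar K/N^2\big).$$
By the choice of $\bar K$, some $K'<\bar K$ and $K:=K'+T$ therefore satisfy
$$(K'+1)\big(|\chi'_{K'}|^2+P_K\big)\le C\eta^2\big(|\chi|^2+\bar K/N^2\big).$$
Put $\mathcal E:=\eta|\chi|^2+\bar K/N^2$. Lemma 5 and $G'_{K'}\le Q(\chi)$ give
$$G_K^*\le(1+\eta)Q(\chi)+C\mathcal E.$$
Next apply Lemma 4 to the minimizer of (1) between the times $1$ and $K$. Since $K\le T(K'+1)$ and $|\chi_K^*|^2\le P_K$,
$$Q(\chi_1^*)\le(1+\eta)\big(G_K^*-q(z_0^*)\big)+C\mathcal E.$$
Combining these two bounds with $Q(\chi)\le C|\chi|^2$ gives
$$Q(\chi_1^*)\le Q(\chi)-q(z_0^*)+C_2\eta|\chi|^2+C_2\bar K/N^2,\tag{18}$$
where $C_2$ does not depend on $\eta$.

*Part III: A quadratic Lyapunov function.* Let $W(\chi):=Q(\chi)+\Omega(H)$, and write $\hat\rho(r)=\hat ar^2$. By (3), $W(\chi)\ge q(z_0')+\Omega(H)\ge\hat a|\chi|^2$. By Lemma 4, $W(\chi)\le C|\chi|^2$.

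Fix $\eta$ with $C_2\eta\le\hat a/2$. This also fixes $\bar K$. For $|\chi|\le\epsilon_1$, (3) and (18) now give
$$W(\chi_1^*)\le W(\chi)-\frac{\hat a}2|\chi|^2+\frac C{N^2}\le\vartheta^2W(\chi)+\frac C{N^2}$$
for some $\vartheta\in(0,1)$. Iterating proves (16) for every closed loop that stays in $\{|\chi|\le\epsilon_1\}$.

Take $N$ so large that $\epsilon_N\le\epsilon_1$. By Theorem 3, there is $\epsilon_2>0$, independent of $N$, such that closed loops with $|\chi_0|\le\epsilon_2$ stay in this set. All other closed loops in $\mathcal S_R$ stay in it from a time $k_0$ on, which is also independent of $N$. Since $\mathbb X\times\mathbb H$ is bounded, enlarging $C$ gives (16) for them as well. ∎

## 7. Examples

### Sharpness

**Proposition 1.**

*(a) For every $T\ge2$, there is a problem satisfying Assumptions 1–5 such that, for every $N$, some closed loop has $|\chi_k|\ge1/(3N)$ for all $k$.*

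*(b) For $T=2$, there is a problem satisfying Assumptions 1–5 such that, for every even $N$, some closed loop has average performance loss at least $1/(160N)$.*

*(c) For $T=2$, there is a problem satisfying Assumptions 1–5, except for Schur stability of $f_x+f_uF$, for which (16) fails.*

*In each case the problem is independent of $N$, and the initial states tend to $\chi_s$ as $N\to\infty$.*

*Proof.* In all three problems, $h=u$, the set $\mathbb Z$ is the box $[-1,1]^{n+m}$, and $\mathbb X=[-3,3]^n$. Given the initial $H$, the slacks determine the inputs through $S_k=S_{k-T}-s_{k-1}$. Changing slacks by a total absolute amount $\bar s$ changes each input entry by at most $\bar s$.

*Part I: Assertion (a).* Let $x\in\mathbb R^{T-1}$ store the last $T-1$ inputs, in the same order as $H$, and let
$$\ell=u^2-u-\sum_ix_{(i)}.$$
With $\bar\lambda=T$ and $\lambda(x)=\sum_i i\,(x_{(i)}+x_{(i)}^2/T)$, we get $q=\|z\|^2/T$. A bridge with $d=T$ is obtained by lowering $\bar u_0$ by $\sum_i|H_i-\bar H_i|$ and keeping the later inputs. Assumption 5 holds with $F=0$.

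Start at $x=H=(0,\dots,0,w)$ with $w=1/(3N)$. Then $x=H$ at all times, so $\ell=u^2+s$. The trajectory without slack is $T$-periodic, has inputs in $\{0,\pm w\}$, and satisfies $|\chi_k|\ge w$. From any of its states, a competitor in (1) with total slack $\bar s>0$ costs at least $\bar s-2Nw\bar s>0$ more. So the closed loop follows this periodic trajectory.

*Part II: Assertion (b).* Let $u=(\xi,\zeta)$, $f=\xi$, and
$$\ell=-x-\zeta+\xi^2+(\xi+\zeta)^2.$$
With $\bar\lambda=(1,1)$ and $\lambda=x+x^2/2$, we get $q=x^2/2+\xi^2/2+(\xi+\zeta)^2$. Bridges are built componentwise as in Part I, and $F=0$.

Let $N$ be even, put $w=1/(10N)$, and write $H=(\xi_{-1},\zeta_{-1})$. Up to a constant, the cost in (1) is $\bar s+\Phi$. Here $\Phi:=\sum_{k<N}[\xi_k^2+(\xi_k+\zeta_k)^2]$, and $\bar s$ is the sum of the slacks of $\xi$ at even times and of $\zeta$ at odd times.

Let $\bar u$ minimize $\Phi$ subject only to the average constraints and $\bar s=0$. We claim that $\bar u$ is the unique minimizer of (1) if its entries are bounded by $w$. Indeed, then $\|\nabla\Phi(\bar u)\|_1\le10Nw=1$. Given a feasible $u\ne\bar u$, let $u^0$ arise from $u$ by setting the slacks counted in $\bar s$ to zero. Strict convexity and the optimality of $\bar u$ give
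$$\Phi(u)-\Phi(\bar u)>\nabla\Phi(\bar u)^\top(u-\bar u)\ge\nabla\Phi(\bar u)^\top(u-u^0)\ge-\bar s(u),$$
which proves the claim.

The condition $\bar s=0$ means that $u_{2j}=(A_j,B_j)$ and $u_{2j+1}=-(A_{j+1},B_j)$, with $A_0=-\xi_{-1}$. The remaining constraints say that $A$ is nondecreasing, $B$ is nonincreasing, and $B_0\le-\zeta_{-1}$. Moreover,
$$\Phi\ge\Phi_0(A):=\sum_{j<N/2}\Big[A_j^2+A_{j+1}^2+\tfrac12(A_{j+1}-A_j)^2\Big],$$
with equality for $B_j=-(A_j+A_{j+1})/2$. This $B$ is automatically nonincreasing. It thus suffices to minimize $\Phi_0$ over nondecreasing $A$ and to check the constraint on $B_0$.

- If $\xi_{-1}=-w$ and $\zeta_{-1}\le w$, the solution is $A\equiv w$, $B\equiv-w$. The controller applies $(w,-w)$.
- If $H=(w,-w)$, then $A_0=-w$. Truncation at zero shows that the minimizer has $-w\le A_j\le0$. Comparison with $A_j=0$ for $j\ge1$ gives $A_1^2\le w^2/2$. Hence $B_0=(w-A_1)/2\le7w/8$, which is feasible. The controller applies $(-w,B_0)$.

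In both cases all entries are bounded by $w$. From $x=w$, $H=(w,-w)$, the closed loop therefore alternates between these two inputs. Its cost over one period is at least $w-B_0\ge w/8$, so its average cost is at least $1/(160N)$.

*Part III: Assertion (c).* Let $f=-2x+u$, $\ell=x^2+u^2-u$, $\lambda=0$ and $\bar\lambda=1$. For a bridge with $d=3$, lower $\bar u_0$ by $\Delta:=2\|\chi-\bar\chi_0\|$ and $\bar u_1$ by $2\Delta+4(x-\bar x_0)\ge0$. Here $F=0$ and $f_x+f_uF=-2$.

From $\chi_0=(w,-w)$, every trajectory satisfies
$$(-1)^Ku_{K-1}=-w+\sum_{k<K}(-1)^ks_k,\qquad (-2)^{-K}(x_K+u_{K-1})=\sum_{k<K}(-2)^{-k}s_k.\tag{19}$$
For even $j\ge2$ and small $w>0$, the slacks $s_j=w/(1-2^{1-j})$ and $s_1=2^{1-j}s_j$, with all others zero, steer the state to $\chi_s$. By (3), $L=s/2+O(r^2)$. Letting first $w\to0$ and then $j\to\infty$ gives $\limsup_{w\to0}V(\chi_0)/w\le1/2$.

Suppose that (16) holds, and take $w=N^{-1/2}$. Along a subsequence $N\to\infty$, the scaled closed-loop slacks $s_k/w$ converge to limits $\varsigma_k\ge0$. Divide (19) and the sum of (13) over $k<K$ by $w$. Letting $N\to\infty$ and then $K\to\infty$ gives
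$$\sum_k\varsigma_k\le1,\qquad \sum_k(-1)^k\varsigma_k=1,\qquad \sum_k(-2)^{-k}\varsigma_k=0.$$
The first two relations force $\varsigma_k=0$ for odd $k$. The third then forces $\varsigma\equiv0$, which contradicts the second. ∎

### The example of Rosenfelder et al.

The example in [RKA] has $f=xu$, $h=2x+u-5$, $\ell=(x-3)^2+u^2$ and $\mathbb Z=[-10,10]^2$. We take $\mathbb X=[-100,100]$. The steady-state is $(2,1)$, and Assumption 2 holds with $\bar\lambda=1$, $\lambda=1.5(x-2)$ and $\rho(r)=r^2/4$. By Remark 2, the stability theorem of [RKA] does not apply to it.

For Assumption 3, put $\epsilon=\|\chi-\bar\chi_0\|$. Choose $u_0=\bar u_0-(T+2)\epsilon$ and $u_1=\bar x_2/x_1$, and keep the later inputs. Then $h(z_0)-h(\bar z_0)\le-T\epsilon$, which compensates for the change in $H$. Near the steady-state we have $x_1\le\bar x_1$, so
$$h(z_1)-h(\bar z_1)=(x_1-\bar x_1)\Big(2-\frac{\bar x_2}{x_1\bar x_1}\Big)\le0.$$
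Since $x_2=\bar x_2$, this is a bridge with $d=T+1$ and linear gain.

Theorems 2 and 3 thus give recursive feasibility, practical asymptotic stability and a loss $O(1/N)$ on each $\mathcal S_R$, for every $T\ge2$ and large $N$. Theorem 4 does not apply, because $f_x+f_uF=-3$.

## 8. Conclusion

For continuous data and compact constraints, dissipativity and local controllability suffice for practical stability of transient average constrained EMPC on sublevel sets. The performance loss is $O(1/N)$ under Assumptions 1–4, and the stability radius is $O(1/N)$ under Assumptions 1–5. Neither order can be improved, even for linear systems with convex quadratic cost: the controller keeps a small periodic output pattern when removing it costs more than it saves over the horizon. Under Assumptions 1–4 alone we obtain the radius $O(N^{-1/4})$, and we do not know whether this exponent is optimal.

## References

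Angeli, D., Amrit, R., and Rawlings, J.B. (2012). On average performance and stability of economic model predictive control. *IEEE Trans. Automat. Control*, 57(7).

Boccia, A., Grüne, L., and Worthmann, K. (2014). Stability and feasibility of state constrained MPC without stabilizing terminal constraints. *Systems & Control Letters*, 72.

Damm, T., Grüne, L., Stieler, M., and Worthmann, K. (2014). An exponential turnpike theorem for dissipative discrete time optimal control problems. *SIAM J. Control Optim.*, 52(3).

Esteve-Yagüe, C., Geshkovski, B., Pighin, D., and Zuazua, E. (2020). Turnpike in Lipschitz-nonlinear optimal control. arXiv:2011.11091.

Faulwasser, T., Grüne, L., and Müller, M.A. (2018). Economic nonlinear model predictive control. *Foundations and Trends in Systems and Control*, 5(1).

Grüne, L. (2013). Economic receding horizon control without terminal constraints. *Automatica*, 49(3).

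Grüne, L. and Pirkelmann, S. (2020). Economic model predictive control for time-varying system: Performance and stability results. *Optimal Control Appl. Methods*, 41(1).

Grüne, L. and Stieler, M. (2014). Asymptotic stability and transient optimality of economic MPC without terminal conditions. *J. Process Control*, 24(8).

Müller, M.A., Angeli, D., and Allgöwer, F. (2014). Transient average constraints in economic model predictive control. *Automatica*, 50(11).

Pal, M., Chiu, C.-Y., and Gupta, V. (2026). Asymmetric exponential turnpike behavior in nonlinear optimal control through localized boundary sensitivity. arXiv:2612.36531.

[RKA] Rosenfelder, M., Köhler, J., and Allgöwer, F. (2020). Stability and performance in transient average constrained economic MPC without terminal constraints. *IFAC World Congress*. arXiv:1911.03210.

Trélat, E. (2020). Linear turnpike theorem. arXiv:2010.13605.
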